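# Minimax Estimation of Main Effects in the Low-rank Interaction Log-linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the log-linear model of Robin, Josse, Moulines and Sardy, the log-mean matrix of a count table is the sum of main effects and an orthogonal interaction of rank $r$. For a table with dimensions $m\le M$, their risk bound has order $r/m$ up to a logarithm. With Gaussian data, orthogonality would give the main effects at rate $1/m$ for every $r$. We ask how much of this gain is available for counts. We assume that the cell means lie in a fixed known interval $[a,b]\subset(0,\infty)$, and that the covariates include intercepts and have bounded normalized leverage. If the counts are only approximately Poisson, the minimax risk for the main effects has order $r/m$. If they are exactly Poisson, it has order $\{1+r\,\omega(M)^2\}/m$, where $\omega$ is explicit and decreases more slowly than any power. This second rate is established up to constants for nearly square tables of any rank, and for tables of any shape under a restriction on the rank. When $r\gtrsim\log M$, likelihood estimators with any convex penalty have worst-case risk at least of order $r/m$, even with oracle tuning.

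**Keywords:** count data, main effects, low-rank interaction, minimax lower bound, polynomial approximation, cross-fitting

## 1 Introduction

In an abundance table, the effect of a site or the response of a species to temperature is often the quantity to be reported, and the unexplained interaction is a nuisance. Let $Y=(y_{ij})$ be an $m_1\times m_2$ table of independent counts with means $\mu_{ij}=\exp(\bar x_{ij})$. Extending the association model of Goodman (1985), Robin et al. (2017) write

$$\bar X=\bar X_0+\bar\Theta .\tag{1.1}$$

Here $\bar X_0$ collects the effects of known row and column covariates. The interaction $\bar\Theta$ is orthogonal to these covariates and has rank at most $r$. Their estimator, GAMMIT, adds the nuclear norm of the interaction to the negative Poisson quasi-log-likelihood.

Put $m=m_1\wedge m_2$ and $M=m_1\vee m_2$. For bounded means and boundedly many covariates, their Theorem 3.2 bounds the mean squared error per cell by a multiple of $r\log(M)/m$. The same bound follows for $\bar X_0$ by projection.

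For the main effects this bound looks wasteful. They have only $O(M)$ free parameters, and if $\bar X$ were observed in Gaussian noise, projecting the data would estimate them at rate $1/m$ whatever the interaction. Counts behave differently. A row total carries information on the average of $\exp(\bar x_{ij})$, whereas the row effect is the average of $\bar x_{ij}$. Converting one into the other requires knowledge of the interaction.

We determine the cost of this conversion, for means in a fixed known interval and covariates with intercepts and bounded normalized leverage. There are three conclusions (Section 3).

First, in the quasi-likelihood setting of Robin et al. (2017), the factor $r$ cannot be removed. This remains true if any fixed number of moments are exactly Poisson and all probabilities are within one percent of the Poisson ones.

Second, for exactly Poisson counts the minimax risk has order

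$$\frac1m+\frac rm\,\omega(M)^2,\qquad \omega(M)=\Big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\Big)^{(1+o(1))\log M/\log\log M},\tag{1.2}$$

with $\omega$ defined exactly in (2.1). We prove this for all $r$ if $M/m$ is at most a power of $\log m$, and for all $M$ if $r\le\sqrt m/\log m$. We also prove it when $M$ is polynomial in $m$ and $r/m$ is polynomially small. In the first case the rate is attained, without knowing $r$, by the correction of GAMMIT described in Section 2.

Third, once $r\gtrsim\log M$, no choice of convex penalty or regularization parameter lets penalized likelihood improve on $r/m$.

Earlier risk bounds for low-rank count matrices mostly concern the whole matrix (Lafond, 2015; Cao and Xie, 2016; Robin et al., 2019). The closest result on main effects is Theorem 3 of Robin et al. (2020). It is designed for sparse effects, and when all row and column effects are present it does not give consistency in our loss. Chen et al. (2021) study nonlinear panels with a fixed number of strong factors. Armstrong et al. (2022) allow weak factors in linear panels, where bias arises because the factors are not orthogonal to the regressor. Here orthogonality is exact, the factors may be weak, and their number may grow.

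Our proofs use polynomial approximation and moment matching, as developed by Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016). For a single unstructured row, the target is a linear functional of a Poisson mixing distribution. Such functionals were studied by Cavalier and Hengartner (2009), and Polyanskiy and Wu (2019) characterize their risk by a modulus of continuity. Ali (2026) obtained the exponent in (1.2), on the logarithmic scale, for a related functional of a bivariate Poisson mixture. We add a one-row analysis that is sharp up to constants, and we show that, in the regimes above, an arbitrary interaction of rank $r$ costs no more than $r$ unstructured rows. The analysis of the pilot estimator follows standard lines (Klopp, 2014; Lafond, 2015), as does the use of cross-fitting (Chernozhukov et al., 2018).

## 2 Method

We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and operator norms, and $p_\mu$ for the Poisson law with mean $\mu$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto the covariate spaces $\mathcal V_1\subset\mathbb R^{m_1}$ and $\mathcal V_2\subset\mathbb R^{m_2}$. With $\mathcal T(X)=(I-\Pi_1)X(I-\Pi_2)$, the terms of (1.1) are

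$$\bar\Theta=\mathcal T(\bar X),\qquad \bar X_0=\bar X\Pi_2+\Pi_1\bar X(I-\Pi_2).$$

Throughout, $m\ge3$, $1\le r\le m$, and the following assumptions hold.

**H 1.** *There are known numbers $0<a<b$ such that $\bar X\in\mathcal K=[\log a,\log b]^{m_1\times m_2}$.*

**H 2.** *The spaces $\mathcal V_1,\mathcal V_2$ contain the constant vectors. The diagonal entries of $\Pi_1$ are at most $\Lambda/m_1$, and those of $\Pi_2$ are at most $\Lambda/m_2$.*

Under H 2 both spaces have dimension at most $\Lambda$. The classical model with row and column effects has $\Lambda=1$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $a,b,\Lambda$ and may change from line to line.

Set

$$\rho=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad B=\frac{16b}{(b-a)^2},$$

and for $n\ge0$ define

$$k(n)=\min\{k\ge1:\ k!\,B^k\ge n\},\qquad \omega(n)=\frac{\rho^{-k(n)}}{k(n)}.\tag{2.1}$$

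The estimator is built in three steps.

**Pilot.** For a mask $\Omega\in\{0,1\}^{m_1\times m_2}$, let

$$\tilde X(\Omega)\in\operatorname*{argmin}_{X\in\mathcal K}\ \sum_{i,j}\Omega_{ij}(e^{x_{ij}}-y_{ij}x_{ij})+\lambda\|\mathcal T(X)\|_*,\qquad\lambda=C_0\sqrt M,\tag{2.2}$$

where $C_0$ is a sufficiently large constant. This is GAMMIT fitted to the cells selected by $\Omega$.

**Cell transformation.** Put $\mu_0=(a+b)/2$, $h=(b-a)/2$ and $\tau=h/b$, so that $B=4b/h^2$. For $\mu\in[a,b]$ write $u=\mu-\mu_0$ and $w(\mu)=e^{\tau u}$. Define functions $H_l$ on $\mathbb N$ by

$$\sum_{l\ge0}H_l(y)\frac{s^l}{l!}=e^{-\mu_0(s-\tau)}(1+s-\tau)^y.\tag{2.3}$$

Around a pilot value $z\in[a,b]$ we have

$$\log\mu=\log z+\frac{\mu-z}z+(\mu-z)^2f_z(\mu),\qquad f_z(\mu)=-\int_0^\infty\frac{dt}{(z+t)^2(\mu+t)}.\tag{2.4}$$

Let $Q_{n,z}$ be the Chebyshev series of $wf_z$ on $[a,b]$, truncated after degree $k(n)-3$. It is zero if $k(n)\le2$. Expand $(\mu-z)^2Q_{n,z}(\mu)=\sum_l\beta_lu^l$ and set

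$$g_{n,z}(y)=\log z+\frac{y-z}{z}+\sum_l\beta_lH_l(y).$$

This statistic estimates $\log\mu$ from one count. A larger $n$ trades variance for bias.

**Choice of degree.** Give the cells independent uniform labels in $\mathbb Z/3\mathbb Z$, and let $\Omega^v$ be the mask of label $v$. For each $v$, compute $\tilde\mu^v=\exp\tilde X(\Omega^{v+1})$. Estimate its squared error in row $i$ by

$$\hat S_i^v=\sum_j\Omega^{v+2}_{ij}\{(y_{ij}-\tilde\mu^v_{ij})^2-y_{ij}\},\quad\text{clipped to }[0,(b-a)^2m_2].$$

For each cell with label $v$, set

$$Z_{ij}=g_{n,\tilde\mu^v_{ij}}(y_{ij}),\qquad n=(\hat S^v_i)^2/m_2.$$

High degrees are thus used only in rows where the pilot is poor. Exchanging the roles of rows and columns gives a second table $Z'$. Our estimator is

$$\hat X_0=Z\Pi_2+\Pi_1Z'(I-\Pi_2).\tag{2.5}$$

## 3 Statistical guarantees

Let $\mathcal P_r$ be the set of laws of tables with independent Poisson cells, $\bar X\in\mathcal K$ and $\operatorname{rk}\mathcal T(\bar X)\le r$.

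Fix an integer $q\ge2$ and $\varepsilon\in(0,1]$. The larger class $\mathcal Q_r$ allows cell $(i,j)$ to have any law $\tilde p$ on $\mathbb N$ that has the same first $q$ moments as $p_{\mu_{ij}}$ and satisfies

$$|\tilde p(y)/p_{\mu_{ij}}(y)-1|\le\varepsilon\quad\text{for all }y.$$

These laws satisfy the moment assumptions of Robin et al. (2017) uniformly. For either class $\mathcal C$, define

$$\ell(A)=\frac{\|A-\bar X_0\|_F^2}{m_1m_2},\qquad\mathcal R(\mathcal C)=\inf_{\hat A}\sup_{\mathcal C}\mathbb E\,\ell(\hat A),$$

where the infimum is over all estimators, possibly randomized.

The first theorem shows that over $\mathcal Q_r$ the bound for the whole table cannot be improved for the main effects, apart from its logarithm.

**Theorem 3.1.** *Under H 1 and H 2, $c\,r/m\le\mathcal R(\mathcal Q_r)\le C\,r/m$, where $c$ also depends on $q$ and $\varepsilon$. The main effects of GAMMIT with $\lambda=C_0\sqrt M$ attain the upper bound.*

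*Proof.* See Appendix B. □

The next two theorems concern exactly Poisson counts.

**Theorem 3.2.** *Under H 1 and H 2,*

$$\mathcal R(\mathcal P_r)\ge c\Big\{\frac1m+\frac rm\,\omega(M)^2+\frac{r^2}{m^2}\,\omega(r)^2\Big\}.$$

*Proof.* See Appendix B. □

**Theorem 3.3.** *Assume H 1 and H 2.*

*(i) The estimator (2.5), which does not depend on $r$, satisfies*

$$\sup_{\mathcal P_r}\mathbb E\,\ell(\hat X_0)\le C\Big\{\frac1m+\frac rm\,\omega(m)^2\Big\}.$$

*(ii) For all $m$, $M$ and $r$,*

$$\mathcal R(\mathcal P_r)\le C\Big\{\frac1m+\frac rm\,\omega(M)^2+\frac{r^2\log^2m}{m^2}\Big\}.$$

*Proof.* See Appendix C. □

The estimator behind (ii) replaces one pilot by an exhaustive search, and it uses $r$.

**Corollary 3.4.** *Assume H 1 and H 2, and fix $A>1$. Suppose that one of the following holds:*

1. *$M\le m(\log m)^A$;*
2. *$M\le m^A$ and $r\le m^{1-1/A}$;*
3. *$r\le\sqrt m/\log m$.*

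*Then, with constants depending on $a,b,\Lambda,A$,*

$$\mathcal R(\mathcal P_r)\asymp\frac{1+r\,\omega(M)^2}{m}.$$

*In particular, along any sequence with $m\to\infty$ and $M\le m^A$, the rate $1/m$ is attainable if and only if $r=O(\omega(M)^{-2})$.*

*Proof.* The lower bound is Theorem 3.2. In case 1, use Theorem 3.3(i) and Lemma A.1(iii). In case 2, Lemma A.1(i) gives $\omega(M)=m^{-o(1)}$, so the second term of Theorem 3.3(ii) dominates the third. In case 3, the first term dominates the third. Finally, if $M\le m^A$ and $r=O(\omega(M)^{-2})$, then case 3 holds for large $m$. □

Penalized likelihood does not achieve this gain. For a finite convex function $J$ on $\mathbb R^{m_1\times m_2}$ and $\lambda\ge0$, let

$$\hat X_\lambda=\operatorname*{argmin}_{X\in\mathcal K}\{\Phi_Y(X)+\lambda J(X)\},\qquad\Phi_Y(X)=\sum_{i,j}(e^{x_{ij}}-y_{ij}x_{ij}).$$

**Theorem 3.5.** *Assume H 1 and H 2. There are constants $c,C$ such that, for $r\ge C\log M$ and every such $J$ not depending on the data,*

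$$\sup_{\mathcal P_r}\ \mathbb E\inf_{\lambda\ge0}\ell\big(\hat X_\lambda-\mathcal T(\hat X_\lambda)\big)\ge c\,\frac rm.$$

*Proof.* See Appendix D. □

The infimum is inside the expectation, so the theorem covers GAMMIT tuned by cross-validation or by the quantile universal threshold. When Corollary 3.4 also applies, these estimators miss the minimax rate by a factor of order at least $r\wedge\omega(M)^{-2}$.

## 4 Discussion

Orthogonality identifies the main effects of a count table, but it does not protect their estimation from the interaction. The rank-dependent part of the risk can be reduced by at most a factor $M^{o(1)}$, and this gain disappears under an arbitrarily small fixed departure from the Poisson law.

Our least favourable interactions are concentrated on $r$ rows or columns. In an abundance table they describe a few species with unrelated spatial patterns. Model (1.1) permits this, and incoherence assumptions that exclude it may allow faster rates. We have also kept $a$, $b$ and $\Lambda$ fixed, so the results do not cover vanishing or diverging means.

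Some restriction is needed in Corollary 3.4, because the third term of Theorem 3.2 dominates for very elongated tables of high rank. Outside the three stated cases our bounds need not match. We also leave open whether a polynomial-time estimator attains the bound of Theorem 3.3(ii).

## A Preparatory lemmas

Write $N_k=k!B^k$, $D=\log(b/a)$, and $\eta_l=\rho^{-|l|}/(1\vee|l|)$ for $l\in\mathbb Z$. Thus $\omega(n)=\eta_{k(n)}\le1$, and $\omega$ is nonincreasing.

**Lemma A.1.**

*(i) As $n\to\infty$, $k(n)\sim\log n/\log\log n$.*

*(ii) For all $n,n'>0$, $\omega(n)\le C\{1\vee(n'/n)\}^{1/4}\omega(n')$.*

*(iii) If $3\le n\le n'\le n(\log n)^A$, then $\omega(n)\le C_A\,\omega(n')$.*

*Proof.* Part (i) follows from Stirling's formula. For the others we may assume that $d=k(n')-k(n)\ge1$. Put $k=k(n)$. Then $\omega(n)/\omega(n')\le(2\rho)^d$ and

$$\frac{n'}n>\frac{N_{k+d-1}}{N_k}=\prod_{l=k+1}^{k+d-1}lB.$$

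The product is at least $(d-1)!B^{d-1}\ge c(2\rho)^{4d}$, which gives (ii). For large $n$ it is also at least $(\log n)^{(d-1)/2}$ by (i), so $d\le2A+1$ in (iii). For bounded $n$, (iii) follows from (ii). □

Define signed measures $\nu_l$ on $[a,b]$, of total variation at most one, by

$$\langle f\rangle_l=\int f\,d\nu_l=\frac1\pi\int_0^\pi f(\mu_0+h\cos\phi)\cos(l\phi)\,d\phi,\qquad l\in\mathbb Z.$$

The Chebyshev series of a smooth $f$ is $\sum_{l\in\mathbb Z}\langle f\rangle_lT_{|l|}(u/h)$. Since $\mu_0+h\cos\phi=(h\rho/2)|1+e^{i\phi}/\rho|^2$,

$$\langle\log\rangle_l=(-1)^{l+1}\eta_l\qquad(l\ne0).\tag{A.1}$$

We also have

$$\sum_l\langle w\rangle_l\zeta^l=e^{\tau h(\zeta+1/\zeta)/2}\ \ (\zeta\ne0),\qquad\langle wf\rangle_k=\sum_l\langle w\rangle_l\langle f\rangle_{k-l},\qquad\eta_{k-l}\le(1+|l|)\rho^{|l|}\eta_k.\tag{A.2}$$

The first identity shows that $\langle w\rangle_l$ decays faster than any exponential. Hence $|\langle f\rangle_l|\le C\eta_l$ for all $l$ implies the same bound, with another constant, for $wf$. Finally,

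$$p_\mu(y)\le e^{b-a}p_b(y)\qquad(\mu\in[a,b],\ y\in\mathbb N).\tag{A.3}$$

**Lemma A.2.** *For every $n\ge1$ there are probability measures $\pi_\pm$ on $[a,b]$ whose Poisson mixtures $P_\pm=\int p_\mu\,d\pi_\pm$ satisfy*

$$\chi^2(P_+,P_-)\le\frac1{4n},\qquad\Big|\int\log\mu\ d(\pi_+-\pi_-)\Big|\ge c\,\omega(n).$$

*Proof.* Let $\nu=w\nu_k-\langle w\rangle_k\delta_b$. It has total mass zero and total variation at most $2e^{\tau h}$. With $f(\mu)=\log(\mu/b)$ we have $\int\log\mu\,d\nu=\langle wf\rangle_k$. By (A.1), (A.2) and dominated convergence,

$$(-1)^{k+1}\frac{\langle wf\rangle_k}{\eta_k}\longrightarrow\sum_l\langle w\rangle_l(-\rho)^l=e^{-\tau\mu_0}>0.$$

So $|\int\log\mu\,d\nu|\ge c\eta_k$ for all $k$ at least some constant $k_0$. Take $k=k(n)\vee k_0$. Then $\eta_k\ge c\,\omega(n)$ and $N_k\ge cn$.

The kernel

$$K(\mu,\mu')=\sum_y\frac{p_\mu(y)p_{\mu'}(y)}{p_b(y)}=e^{(\mu-b)(\mu'-b)/b}$$

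satisfies $K(b,\cdot)=1$ and $K(\mu,\mu')w(\mu)w(\mu')=e^{h^2/b}e^{uu'/b}$. Therefore

$$\sum_y\frac{(\int p_\mu(y)\,d\nu)^2}{p_b(y)}=e^{h^2/b}\sum_{l\ge0}\frac{\langle u^l\rangle_k^2}{l!\,b^l}-\langle w\rangle_k^2.$$

Now $\langle u^l\rangle_k=(h/2)^l\binom lj$ if $l=k+2j$ with $j\ge0$, and it vanishes otherwise. Also $k!(k+2j)!/(k+j)!^2\le\binom{2j}j\le4^j$. The sum over $l$ is thus

$$\sum_{j\ge0}\frac{(k+2j)!}{j!^2(k+j)!^2}B^{-k-2j}\le\frac1{N_k}\sum_{j\ge0}\frac{(4/B^2)^j}{j!^2}\le\frac Cn.$$

Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition, and put

$$\pi_\pm=t\nu^\pm+\{1-t\nu^+([a,b])\}\delta_b.\tag{A.4}$$

For a small constant $t$, both measures give mass at least $1/2$ to $b$. Then $P_-\ge p_b/2$, and $\chi^2(P_+,P_-)\le Ct^2/n\le1/(4n)$. Since $\pi_+-\pi_-=t\nu$, the second claim also holds. □

**Lemma A.3.** *For $n\ge0$, $z,\mu\in[a,b]$ and $y\sim p_\mu$,*

$$|\mathbb E\,g_{n,z}(y)-\log\mu|\le C\omega(n)(\mu-z)^2,\qquad\operatorname{Var}g_{n,z}(y)\le C\{1+n\,\omega(n)^2\}.$$

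*Proof.* The expectation of (2.3) under $p_\mu$ is $e^{(s-\tau)u}$. Because $1-\tau=\mu_0/b$, the product of two copies of (2.3), at $s$ and $s'$, has expectation $e^{-h^2/b}e^{bss'}$ under $p_b$. Hence

$$\mathbb E_\mu H_l=\frac{u^l}{w(\mu)},\qquad\mathbb E_bH_lH_{l'}=e^{-h^2/b}\,l!\,b^l\,\mathbf 1\{l=l'\}.\tag{A.5}$$

*Bias.* Let $\rho_t$ be the value of $\rho$ for the interval $[a+t,b+t]$. It increases from $\rho$ to infinity. Differentiating (A.1) gives $\langle(\cdot+t)^{-1}\rangle_l=(-1)^{l+1}\partial_t(\rho_t^{-l}/l)$ for $l\ge1$. By (2.4), $|\langle f_z\rangle_l|\le\eta_l/a^2$. This also holds for $l=0$, since $|f_z|\le1/(2a^2)$.

Thus $|\langle wf_z\rangle_l|\le C\eta_l$, and summing the tail of the series gives $|Q_{n,z}-wf_z|\le C\omega(n)$ on $[a,b]$. By (A.5), the bias equals $(\mu-z)^2(Q_{n,z}-wf_z)/w$. This proves the first bound.

*Variance.* Put $k=k(n)$. The claim is immediate for $k\le2$, so let $k\ge3$. Give polynomials the norm

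$$\Big\|\sum_l\beta_lu^l\Big\|_\circ^2=\sum_l\beta_l^2\,l!\,b^l.$$

By (A.3) and (A.5), it suffices to show that $\|(\mu-z)^2Q_{n,z}\|_\circ\le C\omega(n)\sqrt n$.

The coefficient of $u^{l-2j}$ in $T_l(u/h)$ has modulus at most $\binom{l-j}j(2/h)^{l-2j}$. Since $(l-j)!^2\le l!\,(l-2j)!$,

$$\|T_l(u/h)\|_\circ^2\le\sum_{j\le l/2}\frac{(l-j)!^2}{j!^2(l-2j)!}B^{l-2j}\le N_l\sum_{j\ge0}\frac{B^{-2j}}{j!^2}\le CN_l.$$

Multiplying a polynomial of degree $l$ by $\mu-z$ multiplies its norm by at most $\sqrt{b(l+1)}+h$. Consequently

$$\|(\mu-z)^2Q_{n,z}\|_\circ\le C\sum_{l=0}^{k-3}\eta_l\sqrt{N_{l+2}}\le C\eta_k\sqrt{N_{k-1}}.$$

The last step holds because the ratio of consecutive summands tends to infinity. Finally, $N_{k-1}<n$. □

**Lemma A.4.** *Let the $\Omega_{ij}$ be independent Bernoulli variables with mean $\kappa\in\{1/3,1\}$, independent of $Y$. If $C_0$ is a large enough constant, then $\sup_{\mathcal Q_r}\mathbb E\|\tilde X(\Omega)-\bar X\|_F^2\le CrM$.*

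*Proof.* We first record that an $m_1\times m_2$ matrix $G$ with independent centred entries and $\mathbb Ee^{|G_{ij}|}\le C$ satisfies

$$\mathbb P(\|G\|_{\rm op}>C\sqrt M)\le C/M.\tag{A.6}$$

Indeed, set to zero the entries exceeding $3\log M$ in modulus. This changes $G$ with probability at most $C/M$, and the resulting mean matrix has bounded norm. Independent centred entries with bounded fourth moments give expected norm at most $C\sqrt M$ (Latała, 2005). A convex 1-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 6.10). After rescaling, a deviation of $\sqrt M$ has probability at most $\exp(-cM/\log^2M)$. This proves (A.6).

Let $\Delta=\tilde X(\Omega)-\bar X$ and $G_{ij}=\Omega_{ij}(y_{ij}-\mu_{ij})$. Mirsky's inequality for singular values, $\sum_i|s_i(\bar\Theta)-s_i(A)|\le\|\bar\Theta+A\|_*$, gives

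$$\|\bar\Theta\|_*-\|\bar\Theta+A\|_*\le2\sqrt r\|A\|_F-\|A\|_*.$$

Apply this to $A=\mathcal T(\Delta)$, noting that $\Delta-\mathcal T(\Delta)$ has rank at most $2\Lambda$. Optimality in (2.2) then yields

$$\frac a2\sum\Omega_{ij}\Delta_{ij}^2\le\langle G,\Delta\rangle+\lambda\big(C\sqrt r\|\Delta\|_F-\|\Delta\|_*\big).$$

On the event $\|G\|_{\rm op}\le\lambda/2$, it follows that

$$\frac{a\kappa}2\|\Delta\|_F^2\le C\lambda\sqrt r\|\Delta\|_F+\Xi,\qquad\Xi=\sup_{\max|A_{ij}|\le D}\Big\{\frac a2\sum(\kappa-\Omega_{ij})A_{ij}^2-\frac\lambda2\|A\|_*\Big\}.$$

Let $\sigma$ be a matrix of independent uniform signs. We symmetrize and apply the contraction inequality in the following form: in an expected supremum of a Rademacher sum plus an arbitrary offset, replacing $L$-Lipschitz functions of the coordinates by $L$ times the coordinates can only increase the value (Meir and Zhang, 2003, Lemma 5). This gives

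$$\mathbb E\,\Xi\le\mathbb E\sup_{\max|A_{ij}|\le D}\Big\{aD\langle\sigma,A\rangle-\frac\lambda2\|A\|_*\Big\}\le aD^2m_1m_2\,\mathbb P\big(aD\|\sigma\|_{\rm op}>\lambda/2\big)\le CM.$$

On the event above, $\|\Delta\|_F^2\le C(rM+\Xi)$. Its complement has probability at most $C/M$, and $\|\Delta\|_F^2\le D^2M^2$ always. □

## B Proof of Theorems 3.1 and 3.2

The lower bounds share one prior. Fix $n_1\le m_1$, $n_2\le m_2$ and probability measures $\pi_\pm$ on $[a,b]$. Draw independent uniform signs $\sigma_1,\dots,\sigma_{n_1}$. Given the signs, draw $\mu_{ij}\sim\pi_{\sigma_i}$ independently for $i\le n_1$ and $j\le n_2$. A count in this block has mean $\mu_{ij}$ and a law depending only on $(\sigma_i,\mu_{ij})$. Counts outside the block have law $p_b$.

The matrix $\bar X$ is constant outside the block, and $\mathcal T$ annihilates constant matrices. Hence $\operatorname{rk}\mathcal T(\bar X)\le n_1\wedge n_2$. Put

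$$\vartheta_\pm=\int\log\mu\,d\pi_\pm,\qquad\Gamma=|\vartheta_+-\vartheta_-|,\qquad V=\max_\pm\operatorname{Var}_{\pi_\pm}(\log\mu)\le D^2.$$

**Lemma B.1.** *Suppose that the laws of a row of counts in the block, given $\sigma_i=+$ and given $\sigma_i=-$, are at total variation distance at most $1/2$. Then every estimator has Bayes risk at least*

$$\frac{n_1n_2^2}{m_1m_2^2}\Big(\frac{\Gamma^2}{32}-\frac V{n_2}\Big).$$

*Proof.* Let $\theta_i=n_2^{-1}\sum_{j\le n_2}\bar x_{ij}$. By H 2, $\mathcal T(\bar X)\mathbf 1=0$, so

$$(\bar X_0\mathbf 1)_i=n_2\theta_i+(m_2-n_2)\log b.$$

Define $\hat\theta_i$ from an estimator $\hat A$ by the same relation. The Cauchy–Schwarz inequality gives

$$\|\hat A-\bar X_0\|_F^2\ge\frac{n_2^2}{m_2}\sum_{i\le n_1}(\hat\theta_i-\theta_i)^2.$$

Any test of $\sigma_i$ errs with probability at least $1/4$. Hence $\mathbb E(\hat\theta_i-\vartheta_{\sigma_i})^2\ge\Gamma^2/16$. Since $\mathbb E(\theta_i-\vartheta_{\sigma_i})^2\le V/n_2$, we obtain $\mathbb E(\hat\theta_i-\theta_i)^2\ge\Gamma^2/32-V/n_2$. □

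*Proof of Theorem 3.2.* The problem is invariant under transposition, so we may choose the orientation separately for each term. All counts here are conditionally Poisson.

First take $n_1=m_1=M$ and $n_2=m_2=m$. Let $\pi_\pm$ be the point masses at $b$ and $b-t/\sqrt m$, for a small constant $t$. The rows of $\bar X$ are constant, so the interaction is zero. The two row laws have $\chi^2$-divergence $e^{t^2/b}-1\le1$. Since $V=0$, Lemma B.1 gives

$$\mathcal R(\mathcal P_r)\ge c/m.\tag{B.1}$$

Next use the measures of Lemma A.2 with $n=n_2$. The row laws have $\chi^2$-divergence at most $e^{1/4}-1$, so Lemma B.1 applies. The choices $(m_1,m_2,n_1,n_2)=(m,M,r,M)$ and $(M,m,M,r)$ give, respectively,

$$\mathcal R(\mathcal P_r)\ge c\frac rm\omega(M)^2-\frac{D^2}m,\qquad\mathcal R(\mathcal P_r)\ge c\frac{r^2}{m^2}\omega(r)^2-\frac{D^2}m.$$

Adding a suitable multiple of (B.1) to these inequalities proves the theorem. □

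*Proof of Theorem 3.1.* The upper bound follows from Lemma A.4 with $\kappa=1$, because $I-\mathcal T$ is an orthogonal projection.

For the lower bound, define $\pi_\pm$ by (A.4) with $\nu=\nu_{q+1}$ and $t=\varepsilon e^{a-b}/2$. By (A.1), $\Gamma=t\eta_{q+1}$. By (A.3), the Poisson mixtures satisfy $|P_+-P_-|\le\varepsilon p_b/2$.

The $j$th Poisson moment is a polynomial of degree $j$ in $\mu$, and $\nu_{q+1}$ annihilates polynomials of degree at most $q$. So the moments of $P_+-P_-$ of orders $0,\dots,q$ vanish. Since $\pi_-(\{b\})\ge1/2$,

$$\tilde p=p_b+\frac{P_+-P_-}{\pi_-(\{b\})}$$

is a probability law that $\mathcal Q_r$ allows for a cell of mean $b$.

Take $(m_1,m_2,n_1,n_2)=(m,M,r,M)$. In rows with $\sigma_i=-$, give the law $\tilde p$ to the cells of mean $b$, and leave all other cells Poisson. A count in the block then has marginal law $P_+$ under both signs. Lemma B.1 gives $\mathcal R(\mathcal Q_r)\ge r\Gamma^2/(32m)-D^2/m$. We conclude with (B.1), since $\mathcal P_r\subset\mathcal Q_r$. □

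## C Proof of Theorem 3.3

For $t\ge0$ let

$$\psi_N(t)=\min\{t^2/N,\ \omega(N)^2t\}.$$

This function is nondecreasing and satisfies $\psi_N(t+t')\le4\psi_N(t)+4\psi_N(t')$.

**Lemma C.1.** *Suppose the counts are Poisson. Construct $Z$ as in Section 2, with any pilot rule that uses only the positions and counts of the cells in its mask and returns $\tilde\mu\in[a,b]^{m_1\times m_2}$. Let $S_i=\sum_j(\mu_{ij}-\tilde\mu^0_{ij})^2$. Then*

$$\mathbb E\|(Z-\bar X)\Pi_2\|_F^2\le C\sum_{i=1}^{m_1}\{1+\mathbb E\,\psi_{m_2}(S_i)\}.$$

*Proof.* Split $Z-\bar X$ according to the three labels. By symmetry it suffices to treat label $0$. Fix a row $i$, and write

$$d_j=\mu_{ij}-\tilde\mu^0_{ij},\qquad S'=\sum_j\Omega^0_{ij}d_j^2\le S_i,\qquad\hat S=\hat S^0_i,\qquad n=\hat S^2/m_2.$$

First condition on the positions and counts of the cells with label $1$. This fixes the pilot. Each remaining cell independently has label $0$ or $2$ with probability $1/2$, and $(y_{ij}-\tilde\mu^0_{ij})^2-y_{ij}$ has mean $d_j^2$. Before clipping, $\hat S-S'$ is therefore a sum of independent centred terms with bounded variances. Clipping cannot increase $R=|\hat S-S'|$, so

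$$\mathbb ER^2\le Cm_2.\tag{C.1}$$

Now condition on all labels and on the counts with labels $1$ and $2$. The vector $e$ with coordinates $e_j=\Omega^0_{ij}(Z_{ij}-\bar x_{ij})$ has independent coordinates. By Lemma A.3, their variances are at most $C\{1+n\omega(n)^2\}$, and the absolute values of their means sum to at most $C\omega(n)S'$.

By H 2, $\Pi_2$ has trace at most $\Lambda$ and entries of modulus at most $\Lambda/m_2$. The conditional expectation of $\|\Pi_2e\|^2$ is thus at most

$$C\Big\{1+n\omega(n)^2+\omega(n)^2\frac{S'^2}{m_2}\Big\}\le C\Big\{1+n\omega(n)^2+\frac{R^2}{m_2}\Big\}.$$

Since $\hat S\le Cm_2$, Lemma A.1(ii) gives $\omega(n)^2\le C(m_2/\hat S)\,\omega(m_2)^2$ whenever $\hat S>0$. Together with $\omega\le1$ and $\hat S\le S_i+R$, this yields

$$n\omega(n)^2\le C\psi_{m_2}(\hat S)\le C\psi_{m_2}(S_i)+CR^2/m_2.$$

Take expectations, use (C.1), and sum over $i$. □

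*Proof of Theorem 3.3(i).* Lemma A.4 gives $\sum_i\mathbb ES_i\le CrM$. Lemma C.1 and its transpose then give

$$\mathbb E\|(Z-\bar X)\Pi_2\|_F^2\le C\{m_1+rM\omega(m_2)^2\},\qquad\mathbb E\|\Pi_1(Z'-\bar X)\|_F^2\le C\{m_2+rM\omega(m_1)^2\}.\tag{C.2}$$

The sum of the left sides bounds $\mathbb E\|\hat X_0-\bar X_0\|_F^2$. Divide by $mM$. □

For (ii), assume $m_1=m$ and $m_2=M$. We need a pilot whose error is spread evenly over most columns.

**Lemma C.2.** *For a Bernoulli$(1/3)$ mask $\Omega$, there is a pilot rule, depending on $r$, whose column errors $S_j=\sum_i(\mu_{ij}-\tilde\mu_{ij})^2$ satisfy*

$$\sup_{\mathcal P_r}\sum_{j=1}^M\mathbb E\,\psi_m(S_j)\le C\Big\{M+\frac{Mr^2\log^2m}m+\omega(m)^2\,mr\log m\Big\}.$$

*Proof.* The rank of $\bar X$ is at most $r'=m\wedge\lfloor r+2\Lambda\rfloor$. Its columns can thus be written $U\xi_j$, where $U\in\mathbb R^{m\times r'}$ has orthonormal columns and $\|\xi_j\|\le\gamma\sqrt m$, with $\gamma=|\log a|\vee|\log b|$.

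Let $\mathcal U$ be the set of $m\times r'$ matrices with entries in $m^{-2}\mathbb Z\cap[-1,1]$. For $U\in\mathcal U$, let $\mathcal N(U)$ consist of the vectors $\exp(U\xi)$, clipped to $[a,b]^m$, where $\xi$ has entries in $m^{-2}\mathbb Z\cap[-\gamma\sqrt m,\gamma\sqrt m]$. Then

$$\log|\mathcal U|\le Cmr\log m,\qquad\log|\mathcal N(U)|\le L:=Cr\log m.$$

By rounding, there are $U^*\in\mathcal U$ and $z_j^*\in\mathcal N(U^*)$ such that each $z_j^*$ is within $Cm^{-1/2}$ of $\mu_{\cdot j}$ in every coordinate.

For $z\in[a,b]^m$, put

$$S_j(z)=\sum_i(\mu_{ij}-z_i)^2,\qquad F_j(z)=\sum_i\Omega_{ij}\{(y_{ij}-z_i)^2-y_{ij}\}.$$

Choose $\tilde U\in\mathcal U$ and columns $\tilde\mu_{\cdot j}\in\mathcal N(\tilde U)$ to minimize $\sum_jF_j(\tilde\mu_{\cdot j})^2$. For fixed $z$, the variable $F_j(z)$ has mean $S_j(z)/3$ and variance at most $Cm$. Comparison with the $z_j^*$ gives

$$\mathbb E\sum_j\{F_j(\tilde\mu_{\cdot j})^2+F_j(\mu_{\cdot j})^2\}\le CmM.\tag{C.3}$$

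For fixed $z$, the quantity $S_j(z)/6-F_j(z)+F_j(\mu_{\cdot j})$ is the sum of the independent variables

$$\zeta_i=d_i^2/6-\Omega_{ij}\{d_i^2+2d_i(y_{ij}-\mu_{ij})\},\qquad d_i=\mu_{ij}-z_i.$$

They satisfy $\mathbb E\zeta_i=-d_i^2/6$ and $\mathbb E\zeta_i^2e^{|\zeta_i|}\le Cd_i^2$. Hence $\mathbb Ee^{t\zeta_i}\le1$ for a small constant $t>0$. Define

$$W_j(U)=\Big(t\max_{z\in\mathcal N(U)}\{S_j(z)/6-F_j(z)+F_j(\mu_{\cdot j})\}-L\Big)_+.$$

Then $\mathbb Ee^{W_j(U)}\le1+e^{-L}|\mathcal N(U)|\le2$. For fixed $U$ these variables are independent across $j$, so Jensen's inequality gives

$$\mathbb E\max_{U\in\mathcal U}\sum_jW_j(U)\le\log|\mathcal U|+M\log2.\tag{C.4}$$

By the definition of $W_j$,

$$S_j(\tilde\mu_{\cdot j})\le C\{|F_j(\tilde\mu_{\cdot j})|+|F_j(\mu_{\cdot j})|+L\}+CW_j(\tilde U).$$

Apply the quadratic bound on $\psi_m$ to the first term and the linear bound to the second. Summing over $j$ and using (C.3) and (C.4) proves the lemma. □

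*Proof of Theorem 3.3(ii).* If $M\le m\log^2m$, use part (i) and Lemma A.1(iii). Otherwise keep $Z$, and build $Z'$ from the pilot of Lemma C.2. The first bound in (C.2) and the transpose of Lemma C.1 bound the risk by

$$C\Big\{\frac1m+\frac rm\omega(M)^2+\frac{r^2\log^2m}{m^2}+\frac{r\log m}M\omega(m)^2\Big\}.$$

Lemma A.1(ii) gives $\omega(m)^2\le C\sqrt{M/m}\,\omega(M)^2$. Since $\sqrt{m/M}\log m\le1$, the last term is at most a constant times the second. □

## D Proof of Theorem 3.5

Assume $m_1=m$ and $m_2=M$. The function $\Phi_Y$ is $a$-strongly convex on $\mathcal K$, which has two consequences.

First, adding the optimality inequalities for two tables $Y$ and $Y^\circ$ gives

$$\|\hat X_\lambda(Y)-\hat X_\lambda(Y^\circ)\|_F\le\|Y-Y^\circ\|_F/a\qquad\text{for every }\lambda.\tag{D.1}$$

Second, for one table and $\lambda<\lambda'$, we have $J(\hat X_{\lambda'})\le J(\hat X_\lambda)$, and hence

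$$\frac a2\|\hat X_{\lambda'}-\hat X_\lambda\|_F^2\le\Phi_Y(\hat X_{\lambda'})-\Phi_Y(\hat X_\lambda).\tag{D.2}$$

Use the prior of Appendix B with $(n_1,n_2)=(r,M)$ and conditionally Poisson counts. Take the measures of Lemma A.2 for a constant $n$ to be chosen, so that $\Gamma\ge c\,\omega(n)$.

Let $Y^\circ$ be a table independent of the signs, whose cells are independent with law $P_-$ in the first $r$ rows and $p_b$ elsewhere. Couple it with $Y$ by using a maximal coupling of $P_+$ and $P_-$ in each cell of the rows with $\sigma_i=+$, and equality in all other cells. The means are then drawn from their conditional law given the signs and $Y$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|Y-Y^\circ\|_F^2\le rM\sum_yy^2|P_+(y)-P_-(y)|\le CrMn^{-1/2}.$$

Let $\hat\theta_\lambda(Y)$ and $\theta$ be the vectors of averages of the first $r$ rows of $\hat X_\lambda(Y)$ and $\bar X$. By H 2, they are also the row averages of the corresponding main effects. Put $\vartheta_\sigma=(\vartheta_{\sigma_i})_{i\le r}$. From (D.1) and $\mathbb E\|\theta-\vartheta_\sigma\|^2\le rD^2/M$, we get

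$$\mathbb E\inf_\lambda\|\hat\theta_\lambda(Y)-\theta\|\ge\mathbb E\inf_\lambda\|\hat\theta_\lambda(Y^\circ)-\vartheta_\sigma\|-C\sqrt r\,(n^{-1/4}+M^{-1/2}).\tag{D.3}$$

With probability at least $1/2$, the total count of $Y^\circ$ is at most $2bM^2$. Condition on such a table. The range of $\Phi_{Y^\circ}$ on $\mathcal K$ then has length at most $CM^2$. Cut it into intervals of length $a/2$. By (D.2), the whole path $\lambda\mapsto\hat\theta_\lambda(Y^\circ)$ lies within distance $M^{-1/2}$ of a set of at most $CM^2$ points.

These points do not depend on the signs. By Hoeffding's inequality, each of them differs from $\vartheta_\sigma$ by at least $\Gamma/2$ in at least $r/4$ coordinates, except with probability $e^{-r/8}$. If $r\ge C\log M$ with $C$ large, this holds for all the points with conditional probability at least $1/2$. Therefore

$$\mathbb E\inf_\lambda\|\hat\theta_\lambda(Y^\circ)-\vartheta_\sigma\|\ge\Gamma\sqrt r/16-M^{-1/2}.$$

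Since $\omega(n)=n^{-o(1)}$, we can fix $n$ so that the term $Cn^{-1/4}$ in (D.3) is at most $\Gamma/64$. Enlarging the constant in $r\ge C\log M$ makes $M$ as large as needed, and (D.3) is then at least $\Gamma\sqrt r/32$. The loss is at least $\|\hat\theta_\lambda(Y)-\theta\|^2/m$, so Jensen's inequality completes the proof. □

## References

Ali, E. (2026). Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. *arXiv:2611.26047*.

Armstrong, T. B., M. Weidner, and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. *arXiv:2210.06639*.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39(2), 1012–1041.

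Cao, Y. and Y. Xie (2016). Poisson matrix recovery and completion. *IEEE Transactions on Signal Processing* 64(6).

Cavalier, L. and N. W. Hengartner (2009). Estimating linear functionals in Poisson mixture models. *Journal of Nonparametric Statistics* 21(6).

Chen, M., I. Fernández-Val, and M. Weidner (2021). Nonlinear factor models for network and panel data. *Journal of Econometrics* 220(2), 296–324.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21(1), C1–C68.

Goodman, L. A. (1985). The analysis of cross-classified data having ordered and/or unordered categories. *Annals of Statistics* 13, 10–69.

Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. *Bernoulli* 20(1), 282–303.

Lafond, J. (2015). Low rank matrix completion with exponential family noise. *JMLR Workshop and Conference Proceedings* 40.

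Latała, R. (2005). Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society* 133(5), 1273–1282.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Meir, R. and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* 4, 839–860.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. *arXiv:1902.05616*.

Robin, G., J. Josse, É. Moulines, and S. Sardy (2017). Low-rank interaction log-linear model for contingency table analysis. Preprint.

Robin, G., J. Josse, É. Moulines, and S. Sardy (2019). Low-rank model with covariates for count data with missing values. *Journal of Multivariate Analysis* 173. arXiv:1703.02296.

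Robin, G., O. Klopp, J. Josse, É. Moulines, and R. Tibshirani (2020). Main effects and interactions in mixed and incomplete data frames. *Journal of the American Statistical Association* 115. arXiv:1806.09734.

Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62(6), 3702–3720.
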